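# Learning to Agree in Every State, from Comparable Rankings of Common Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Blackwell–Dubins theorem brings Bayesians with equivalent priors into agreement outside a null set. In a large world, nothing keeps the true state out of that set. This paper asks when the set can be removed. Agents observe a common sequence of outputs from a finite set. They entertain the same countably many probabilistic theories, rank them differently, and apply the same Borel learning rule without communicating. If the re-rankings are eventually bounded by a known function, there is a rule that learns whichever listed theory is true and makes beliefs about the entire future merge in *every* state. Its beliefs are nonadditive. No Bayesian rule defined on all lists can do this, however it assigns priors, once ranks may move between $k$ and $k^{1+\delta}$. For analytic sets of theories and of re-rankings, we show that learning is compatible with merging in every state if and only if one prior dominates all the theories or the re-rankings are bounded.

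## 1 Introduction

### 1.1 Motivation

The usual reason to expect experience to end disagreement is the theorem of Blackwell and Dubins [5]. Bayesians with equivalent priors who see the same data come to hold the same beliefs about the future, except in a set of states that they regard as null. The exception is harmless when the priors are known to be compatible with the truth. Otherwise it matters.

**Example 1** Two Bayesians believe that a coin has bias $1/3$ or $2/3$, but have different prior odds. If the tosses alternate, each agent returns to her prior odds every second period, and they disagree forever. If the coin is fair, they almost surely return to their prior odds infinitely often (cf. Berk [2]). ■

Gilboa, Samuelson and Schmeidler [12] study large worlds, in which compatibility with the truth cannot be assumed. They show by example that merging fails for nonadditive beliefs, and conclude that it belongs essentially to Bayesian reasoning. They then let each agent rank countably many theories. They construct rules that yield approximate agreement in computable states, and with high probability under exchangeable processes.

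In other states their agents may disagree and trade forever, and they suggest that no learning process can exclude this. Their impossibility result, however, concerns predicting well. Agents who fail to predict well might still agree. We determine when they can be sure to.

### 1.2 Sure Merging

An agent is described by a ranked list of theories. A learning rule converts her list and the observed history into a belief about the future. The rule is fixed before the theories are known, and an agent never sees another's ranking or beliefs.

We ask two things of the rule. It should *learn*: if a listed theory is true, the agent's beliefs should approach that theory's. It should also *merge surely*: agents who rank the same theories differently should approach one another in every state, whether or not any of their theories is true. In both cases convergence is in the sense of Blackwell and Dubins. It is uniform over all events, including those about the infinite future, and no periods are averaged away.

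### 1.3 Agreement in Large Worlds

Section 2 presents the model. Section 3 shows that both requirements can be met when the re-rankings are *bounded*. This means that there is a function $b$ such that, apart from finitely many theories, whatever one agent ranks $k$th another ranks among her first $b(k)$. The function may grow as fast as we please. The resulting beliefs combine a Bayesian part with a weight on complete ignorance. These are the kind of beliefs used in [12, Examples 1–2] to illustrate persistent trade.

Section 4 shows that Bayes' rule has to be given up. If ranks may move between $k$ and $k^{1+\delta}$, no Borel assignment of priors to all lists lets Bayesians both learn and merge surely. The priors need not be mixtures of the listed theories. Additive beliefs also fail under any other method of updating, provided they give no weight to events that all of the agent's theories exclude. For this second result it suffices that ranks may double or halve. Thus, when agreement is required in every state, it is the nonBayesians who can merge.

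Section 5 gives the characterization. Under a mild definability condition, every rule that learns leaves room for persistent disagreement exactly when no single prior dominates the conceivable theories *and* no single function bounds the possible re-rankings.

### 1.4 Literature

Kalai and Lehrer [14] examine the role of absolute continuity in merging. Freedman [9] and Acemoglu, Chernozhukov and Yildiz [1] show that Bayesian agreement is fragile. These papers study given priors, whereas Proposition 2 allows the priors to be designed for agreement. Schervish and Seidenfeld [16] and Bier and Engelage [3] extend merging to sets of priors and to convex risk measures, with almost-sure conclusions. Subjective rankings of theories come from Gilboa and Samuelson [11].

The closest result that covers every state is Vovk's [17, Theorem 4] long-horizon version of what Dawid [6] calls Jeffreys's law. It says that either two forecasters merge, or an observer who sees both can discredit one of them. It leaves their disagreement unrestricted in the second case. Our Lemma 1 adapts Vovk's betting argument. The new step is to obtain agreement when *all* theories are discredited, without the agents seeing one another. Eaton et al. [7] obtain approximate agreement without communication or correct specification, for models trained on independent samples and with disagreement measured in mean square.

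Several other ingredients have antecedents. Retaining the theories that pass a test is the idea behind the learning model of Epstein and Schneider [8]. Averaging over a threshold is a familiar way to stabilize a procedure, used for example by Impagliazzo et al. [13]. Proposition 3 uses the classical conflict between paradoxical decompositions and invariant means (Wagon [18]). Proposition 4 uses standard category methods (Kechris [15]), in the spirit of Friedman's [10] treatment of Borel functions of enumerated countable sets.

## 2 A Model of Learning

### 2.1 Structure

In each period the agents observe an output from a finite set $Y\supseteq\{0,1\}$. The state space is $\Omega=Y^\infty$, and events are its Borel subsets. Let $H$ be the set of finite histories, and let $[h]$ be the set of states extending $h$. The first $t$ outputs of $\omega$ are denoted by $\omega|t$, or by $h_t$ when the state is understood. Let $\mathcal A$ be the countable algebra of events determined by finitely many outputs.

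A *theory* is a function $P:H\to\Delta Y$. The set $\mathcal T$ of theories has the product topology. Running $P$ forward from $h$ gives a probability measure $P(\cdot|h)$ concentrated on $[h]$. This is defined even if the theory gave $h$ probability zero. We write $P$ also for the measure at the empty history, and $P(h)$ for $P([h])$. For $A\in\mathcal A$, the number $P(A|h)$ is continuous in $P$.

A *belief* is a capacity: a monotone function $\nu$ on events with $\nu(\emptyset)=0$ and $\nu(\Omega)=1$. For any two set functions, let

$$\|\nu-\nu'\|=\sup_A|\nu(A)-\nu'(A)|.$$

For probability measures, the supremum is unchanged if restricted to $\mathcal A$.

### 2.2 Learning Rules

A *world* is a nonempty set $\Theta\subseteq\mathcal T$ of conceivable theories. Unless stated otherwise, $\Theta=\mathcal T$. An agent holds a *list* $x=(x_1,x_2,\ldots)\in\Theta^{\mathbb N}$. A *rule* $\Gamma$ assigns a belief $\Gamma(x,h)$ to each list and history. We always require that $\Gamma(x,h)(A)$ be Borel in $x$ for each $h\in H$ and $A\in\mathcal A$.

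A *re-ranking* is a permutation $g$ of $\mathbb N=\{1,2,\ldots\}$. It turns $x$ into the list $xg$ with $(xg)_k=x_{g(k)}$. Permutations have the topology of pointwise convergence. A *society* is a set $G$ of re-rankings, describing how two agents may differ.

**Definition 1**

[1.1] $\Gamma$ *learns* if, for every list $x$ and rank $k$,

$$\|\Gamma(x,h_t)-x_k(\cdot|h_t)\|\to0\qquad x_k\text{-almost surely}.$$

[1.2] $\Gamma$ *merges surely* for $G$ if, for every list $x$, every $g\in G$ and every state,

$$\|\Gamma(x,h_t)-\Gamma(xg,h_t)\|\to0.$$

[1.3] $G$ is *bounded* if there is $b:\mathbb N\to\mathbb N$ such that each $g\in G$ satisfies $g(k)\le b(k)$ and $g^{-1}(k)\le b(k)$ for all but finitely many $k$.

A countable union of bounded societies, with bounds $b_i$, is bounded by $b(k)=\max_{i\le k}b_i(k)$. Hence the computable permutations form a bounded society. So do the permutations under which ranks are polynomially related.

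**Remark 1 (Why Not a Common Prior?)** If the theories were known in advance, we could tell everyone to discard her ranking and adopt one particular mixture of them. This would be the common prior assumption. Similarly, the axiom of choice could select one prior for each countable set of theories. Borel measurability excludes the latter device, while admitting rules defined by algorithms or by countably many limit operations. ■

### 2.3 Special Cases

A rule is *additive* if all its beliefs are countably additive. It is *Bayesian* if for each list $x$ there is a theory $Q^x$ with $\Gamma(x,h)=Q^x(\cdot|h)$ for all $h$. We place no restriction on the relation between $Q^x$ and the listed theories.

A rule is *grounded* if $\Gamma(x,h)(A)=0$ whenever $x_k(A|h)=0$ for all $k$. A grounded agent will not pay for a bet that each of her theories declares worthless.

A belief at $h$ is *simple* if there is a measure $\sigma$ on $[h]$, of mass at most one, such that

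$$\nu(A)=\begin{cases}1&\text{if }A\supseteq[h],\\ \sigma(A)&\text{otherwise.}\end{cases}\tag{1}$$

In the language of [12], this belief comes from the credence function that spreads $\sigma$ over Bayesian conjectures and puts the remaining weight on the conjecture $\Omega$. As in [12, Section 5.3], an agent may revise her credence function each period.

## 3 Merging in Every State

### 3.1 A Merging Result

Say that $x_k$ *prevails* in a state if $x_k(h_t)>0$ for all $t$ and

$$\sum_{j\ne k}2^{-j}\,\frac{x_j(h_t)}{x_k(h_t)}=O(1/t).$$

A Bayesian with prior weights $2^{-j}$ then becomes convinced of $x_k$, although that theory may be false.

**Proposition 1** *Let $G$ be bounded. There is a grounded rule $\Gamma$ on $\mathcal T^{\mathbb N}$, with simple beliefs, such that:*

*[1.1] $\Gamma$ learns.*

*[1.2] $\Gamma$ merges surely for $G$.*

*[1.3] In every state in which $x_k$ prevails, $\|\Gamma(x,h_t)-x_k(\cdot|h_t)\|\to0$.*

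**Remark 2 (Intuition for the Proof)** The agent gives each theory a penalty score that combines its rank with the evidence against it. The scale is coarse enough that two agents' scores differ by at most a constant. She consults the theories whose scores lie between the lowest score and twice the lowest, giving less influence to the higher ones.

If the lowest score stays bounded, the theories she consults all withstand one another's tests, and so they merge. If it diverges, the window widens until the constant separating the agents is negligible. The agent never has to decide which case she is in. ■

We need a measure of the evidence against $P$ that arises from its dispute with $Q$. Let $\Lambda_t(P,Q)=Q(h_t)/P(h_t)$, taken to be $\infty$ whenever $P(h_t)=0$. Appendix A.1 proves:

**Lemma 1** *There are numbers $e(P,Q,h_t)\in[0,t]$, Borel in $(P,Q)$ and nondecreasing in $t$ along every state, whose limits $e_\infty(P,Q)$ satisfy:*

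*[1.1] $P\{e_\infty(P,Q)>r\}\le2/r$ for every $r>0$.*

*[1.2] In every state in which $e_\infty(P,Q)$ and $e_\infty(Q,P)$ are finite, $\|P(\cdot|h_t)-Q(\cdot|h_t)\|\to0$.*

*[1.3] $e_\infty(P,Q)\le\sup_{t\ge1}t\Lambda_t(P,Q)$.*

**Proof of Proposition 1.** Enlarge the bound $b$ so that it is nondecreasing and $b(k)\ge k2^k$. Let $n_0=1$ and $n_{i+1}=b(n_i)$, so that $n_{i+1}\ge2^{i+1}n_i$. Define the *level* of a number $u\ge0$ by

$$\ell(u)=\min\{i\ge0:u\le n_i\}.$$

Then $\ell(b(k))\le\ell(k)+1$ and $\ell(2u)\le\ell(u)+1$. In particular,

$$\sup_k|\ell(g(k))-\ell(k)|<\infty\qquad\text{for each }g\in G.\tag{2}$$

Given a list $x$ and a history $h_t$, the agent proceeds as follows.

1. She gives rank $k$ the score
$$a_t(k)=\ell(k)+\max_j\big\{\ell(e(x_k,x_j,h_t))-\ell(j)\big\}.$$
The maximum exists because $e\le t$, and it is nonnegative because $\ell(1)=0$. Thus $a_t(k)$ is an integer, at least $\ell(k)$, and nondecreasing in $t$.

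2. She sets $m_t=\min_k a_t(k)$. For each $s\ge m_t$, she forms the nonempty finite set $S_t(s)=\{k:a_t(k)\le s\}$ and the measure
$$\beta_t(s)=\bigwedge_{k\in S_t(s)}x_k(\cdot|h_t).$$
This is the largest measure lying below all the indicated measures. Its density is the minimum of their densities.

3. She adopts the simple belief (1) with
$$\sigma_t=\frac1{m_t+1}\sum_{i=0}^{m_t}\beta_t(m_t+i).$$

The rule is grounded. It is Borel because the scores are Borel and, by martingale convergence, for $A\in\mathcal A$,

$$\beta_t(s)(A)=\lim_{n\to\infty}\ \sum_{|h|=n,\ [h]\subseteq A}\ \min_{k\in S_t(s)}x_k([h]\,|\,h_t).$$

Passing from measures to their simple beliefs does not increase distances, and it leaves probability measures on $[h_t]$ unchanged. It therefore suffices to prove the three claims for $\sigma_t$.

Say that $k$ *survives* in a state if $\sup_t a_t(k)<\infty$. If $m_t\le m$ for all $t$, the nonempty finite sets $S_t(2m)$ decrease in $t$. They are therefore eventually equal to a nonempty set $S$ of survivors. So $m_t$ is bounded if and only if some rank survives. We claim that

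$$k\text{ survives}\quad\Longrightarrow\quad\|\sigma_t-x_k(\cdot|h_t)\|\to0.\tag{3}$$

If $j$ and $k$ both survive, then $e_\infty(x_j,x_k)$ and $e_\infty(x_k,x_j)$ are finite, and the two theories merge by Lemma 1.2. For large $t$, each measure averaged in $\sigma_t$ is a minimum over a nonempty subset of $S$. Comparing densities gives

$$\|\sigma_t-x_k(\cdot|h_t)\|\le\sum_{j\in S}\|x_j(\cdot|h_t)-x_k(\cdot|h_t)\|,$$

which proves (3).

**[Proposition 1.1]** Let $c\ge1$ be an integer. If $a_t(k)>\ell(k)+c$ for some $t$, then $e_\infty(x_k,x_j)>n_{\ell(j)+c}$ for some $j$. At most $n_i$ ranks have level $i$. By Lemma 1.1, this event has $x_k$-probability at most

$$\sum_{i\ge0}\frac{2n_i}{n_{i+c}}\le\sum_{i\ge0}2^{1-i-c}=2^{2-c}.\tag{4}$$

Hence $k$ survives $x_k$-almost surely, and (3) applies.

**[Proposition 1.2]** Fix $g\in G$ and any state. Use primes for the agent with list $xg$. By (2), there is an integer $D$ such that

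$$|a'_t(k)-a_t(g(k))|\le D\qquad\text{for all }k,t.$$

In particular, $|m_t-m'_t|\le D$. If $m_t$ is bounded, some theory survives for both agents, and both merge with it by (3).

Otherwise $m_t$ and $m'_t$ tend to infinity. Fix $t$ and an event $A$, drop the time subscript, and let

$$u_i=\beta(m+i)(A),\qquad u'_i=\beta'(m'+i)(A).$$

A theory with primed score at most $m'+i$ has unprimed score at most $m+i+2D$. Hence $u'_i\ge u_{i+2D}$. All these numbers lie in $[0,1]$, and $m'+2D\ge m$, so

$$(m'+1)\sigma'(A)=\sum_{i=0}^{m'}u'_i\ \ge\sum_{i=2D}^{m'+2D}u_i\ \ge\ (m+1)\sigma(A)-2D.$$

Since $m'\le m+D$, it follows that $\sigma(A)-\sigma'(A)\le3D/(m+1)$. Reversing the roles of the agents, we obtain

$$\|\sigma_t-\sigma'_t\|\le\frac{3D}{1+\min\{m_t,m'_t\}}\to0.$$

**[Proposition 1.3]** If $x_k$ prevails, Lemma 1.3 gives a constant $c$ with $e_\infty(x_k,x_j)\le c2^j\le c\,b(j)$ for all $j\ne k$. Also $e_\infty(x_k,x_k)\le1$ by the formula in Appendix A.1, since $x_k(h_t)>0$ for all $t$. Thus $\ell(e_\infty(x_k,x_j))-\ell(j)$ is bounded above in $j$. So $k$ survives, and (3) applies. ■

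**Remark 3 (What the Agents Believe)** The agent relies on her own ranking. By (4), if her $k$th theory is true, then with probability at least $1-2^{2-c}$ her sets $S_t(2m_t)$ never contain a rank of level above $2(\ell(k)+c)$. This bound does not depend on what the theories say. When some theory survives, her beliefs become additive in the limit. When none survives, they may remain ambiguous or even vacuous. The agents then agree on how ignorant they are. ■

### 3.2 Trade

Let agents value a Borel payoff $f:\Omega\to[-1,1]$ by its Choquet integral.

**Corollary 1** *Let $G$ be bounded, let $g\in G$, and let $\nu_t$ and $\nu'_t$ be the beliefs of agents $x$ and $xg$ under the rule of Proposition 1. In every state,*

$$\sup_f\Big|\int f\,d\nu_t-\int f\,d\nu'_t\Big|\to0\qquad\text{and}\qquad\sup_f\Big[\int f\,d\nu_t+\int(-f)\,d\nu'_t\Big]\to0.$$

**Proof.** The first supremum is at most $2\|\nu_t-\nu'_t\|$. A simple belief has $\int f\,d\nu=\int f\,d\sigma+(1-\sigma(\Omega))\inf_{[h]}f$, so $\int f\,d\nu+\int(-f)\,d\nu\le0$. The second supremum therefore lies between zero and the first. ■

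The second limit says that the gains from betting vanish. Ambiguity can suppress betting even when beliefs differ (Billot, Chateauneuf, Gilboa and Tallon [4]). The first limit says more: the agents come to value every bounded asset alike.

## 4 Can Bayesians Do the Same?

### 4.1 Bayesian Updating

For $\delta>0$, let $G_\delta$ consist of the permutations with $g(k)\le k^{1+\delta}$ and $g^{-1}(k)\le k^{1+\delta}$ for all $k$. This society is bounded, so Proposition 1 applies to it.

**Proposition 2** *For every $\delta>0$, no Bayesian rule on $\mathcal T^{\mathbb N}$ both learns and merges surely for $G_\delta$. This remains true if only lists of deterministic theories are allowed.*

**Remark 4 (Intuition for the Proof)** Among $2^d$ theories that predict different strings of length $d$, one makes predictions that a given Bayesian doubts at every step. Promoting this theory a little can change her beliefs only a little. Since conditional probabilities multiply, she still doubts it over any stretch twice as long. The number of promotions needed to bring it near the top is so small that she must doubt it even there. Learning forbids this. ■

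We use two standard facts about a nonempty Polish space (Kechris [15, Section 8]). First, countably many Borel real functions on it are simultaneously continuous on some dense $G_\delta$ subset. Second, each of its nonempty $G_\delta$ subsets is Polish and so satisfies the Baire category theorem.

**Proof of Proposition 2.** Let $C=\{0,1\}^\infty$. Identify $z\in C$ with the theory that predicts the successive digits of $z$ regardless of the history, and let $X=C^{\mathbb N}$. Suppose that $x\mapsto Q^x$ learns and merges surely on $X$.

Choose a dense $G_\delta$ set $E\subseteq X$ on which $x\mapsto Q^x$ is continuous. By intersecting countably many translates, we may assume that $E$ is invariant under permutations of finite support.

*Step 1: Moderate promotions have small effects.* Choose an integer $r$ with $(1+\delta)^r>4$, and let $\varepsilon=1/(16r)$. Let $I$ be the set of involutions in $G_\delta$. It is compact, and its elements of finite support are dense in it. The set

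$$M=\{(x,g)\in X\times I:x\in E,\ xg\in E\}$$

is a nonempty $G_\delta$. By sure merging, $M\times C$ is the union over $T$ of the relatively closed sets

$$\big\{(x,g,z):\|Q^x(\cdot\,|\,z|t)-Q^{xg}(\cdot\,|\,z|t)\|\le\varepsilon\text{ for all }t\ge T\big\}.$$

One of these has nonempty interior. Hence there are nonempty basic open sets $B\subseteq X$ and $V\subseteq I$, and a binary history $h^0$, such that

$$\|Q^x(\cdot|h)-Q^{xg}(\cdot|h)\|\le\varepsilon\tag{5}$$

for all $(x,g)\in M\cap(B\times V)$ and all binary $h$ extending $h^0$.

Fix $g\in V$ of finite support. Take $N$ so large that $B$ and $V$ restrict only the first $N$ ranks and $g$ fixes all later ones. Let $\tau$ transpose $j$ and $j'$, where $N<j<j'\le j^{1+\delta}$. If $x\in B\cap E$, then $x\tau\in B\cap E$, $\tau g\in V$, and $(x\tau)(\tau g)=xg$. Two applications of (5) give $\|Q^x(\cdot|h)-Q^{x\tau}(\cdot|h)\|\le2\varepsilon$.

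If $N$ is large enough, $r$ iterations of $j\mapsto\lfloor j^{1+\delta}\rfloor$ take any $k>N$ beyond $k^4$. A transposition $\tau$ of $k$ and $k'$ with $N<k<k'\le k^4$ is then a product of at most $2r$ transpositions of the preceding kind. Call such a $\tau$ a *move*. We have shown that

$$\|Q^x(\cdot|h)-Q^{x\tau}(\cdot|h)\|\le\tfrac14\tag{6}$$

for every move $\tau$, every $x\in B\cap E$ and every binary $h$ extending $h^0$.

*Step 2: One rank is trusted.* Let $n=N+1$, and consider the nonempty Polish space $\{x\in B\cap E:x_n\in[h^0]\}$. Since the rule learns, each of its elements satisfies

$$Q^x(\{x_n\}\,|\,x_n|T)\ge\tfrac12$$

for some $T$. For fixed $T$ this is a closed condition, because the left side is the infimum of the continuous functions $Q^x([x_n|t]\,|\,x_n|T)$. So for some $T$ it holds on $B'\cap E$, where $B'=\prod_k B'_k\subseteq B$ is a nonempty basic open set.

Shrinking $B'$, we may take $B'_n$ to consist of the sequences extending a history $h^1$ that extends $h^0$ and has length at least $T$. Further conditioning along $x_n$ can only raise its probability. Hence

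$$Q^x(\{x_n\}\,|\,h^1)\ge\tfrac12\qquad\text{for all }x\in B'\cap E.\tag{7}$$

*Step 3: A doubted theory can be promoted to that rank.* Let $k_i=n^{4^i}$. Choose $m\ge2$ so that $k_m$ exceeds every rank restricted by $B'$. Let $d=4^m$, so that $2^d\le k_m$. Since $E$ is dense, it contains a list $v$ meeting the following open conditions:

- The ranks $k_m,\ldots,k_m+2^d-1$ hold one sequence beginning with $h^1u$ for each $u\in\{0,1\}^d$.
- For $i<m$, we have $v_{k_i}\in B'_{k_{i+1}}$.
- For every other $k<k_m$, we have $v_k\in B'_k$.

In particular, $v\in B\cap E$. Choose $u\in\{0,1\}^d$ one digit at a time, so that after $h^1$ each digit has conditional $Q^v$-probability at most $1/2$. Let $z$ be the corresponding sequence from the first condition.

Move $z$ to rank $k_m$, then to $k_{m-1}$, and so on down to $k_0=n$. This takes $m+1$ moves, the first of which may be trivial. All the intermediate lists lie in $B\cap E$. The final list $x$ lies in $B'\cap E$ and has $x_n=z$.

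Call a list *$L$-doubtful* if its prior gives each block of $L$ consecutive digits of $u$ probability at most $1/4$, conditional on $h^1$ and the earlier digits of $u$. The list $v$ is $2$-doubtful. After one move from an $L$-doubtful list, each such block has probability at most $1/2$, by (6). By Bayes' rule, the new list is $2L$-doubtful. Thus $x$ is $2^{m+2}$-doubtful. The string $u$ consists of $2^{m-2}$ blocks of that length, so

$$Q^x(\{z\}\,|\,h^1)\le4^{-2^{m-2}}\le\tfrac14.\tag{8}$$

This contradicts (7). ■

**Remark 5 (A Fixed Set of Theories)** In [12], all agents rank one countable set $\Phi$ containing the computable theories. The impossibility persists for such a set if priors must respect rankings. Suppose that a Bayesian rule is defined only on enumerations of $\Phi$, and that $Q^x\ge w_kx_k$ as measures for all $x$ and $k$, with fixed constants $w_k>0$. Then it cannot merge surely for $G_\delta$.

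To see this, let $X$ be the Polish space of enumerations, with $\Phi$ discrete. Step 1 is unchanged. Omit Step 2, and carry out Step 3 with $B'=B$ and $h^1=h^0$, using computable sequences. Then (8) gives $w_n\le4^{-2^{m-2}}$ for all large $m$, which is impossible. ■

### 4.2 Additive Beliefs

An agent might abandon Bayes' rule and still hold a probability measure in each period. If she is grounded, this does not help, even when her theories only describe coins.

**Proposition 3** *There are four re-rankings, each changing every rank by at most a factor of two, with the following property. For every grounded additive rule and every state, there are a list $x$ of iid coins and one of these re-rankings $g$ such that $\|\Gamma(x,h_t)-\Gamma(xg,h_t)\|\not\to0$.*

**Proof.** Let $g_0$ exchange $2i-1$ and $2i$ for every $i$. For $r=1,2,3$, let $g_r$ map the even ranks increasingly onto the ranks congruent to $r$ modulo $3$, and the odd ranks increasingly onto the rest.

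Fix a state. Draw a list $x$ of coins whose biases $p_1,p_2,\ldots$ are independent and uniform on $(0,1)$. For $S\subseteq\mathbb N$, let $F_S(x)$ be the event that the frequency of ones converges to $p_k$ for some $k\in S$. Since $\Gamma(\cdot,h_t)$ is a probability kernel, we may define

$$\alpha_t(S)=\mathbb E\big[\Gamma(x,h_t)(F_S(x))\big].$$

The biases are almost surely distinct, and groundedness gives $F_{\mathbb N}(x)$ probability one. So $\alpha_t$ is a probability on $\mathbb N$. The lists $x$ and $xg$ have the same distribution, and $F_S(xg)=F_{g(S)}(x)$. Therefore

$$|\alpha_t(S)-\alpha_t(g(S))|\le\mathbb E\,\|\Gamma(xg,h_t)-\Gamma(x,h_t)\|.$$

If the conclusion fails, the right side tends to zero for each of the four permutations, by dominated convergence. Let $S$ be the even ranks. Since $S$ and $g_0(S)$ partition $\mathbb N$, we get $\alpha_t(S)\to1/2$. Since $g_1(S)$, $g_2(S)$ and $g_3(S)$ partition $\mathbb N$, we get $\alpha_t(S)\to1/3$, a contradiction. ■

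Groundedness cannot be dropped here. In the proof of Proposition 1, we could assign the missing mass $1-\sigma_t(\Omega)$ to the uniform measure on $[h_t]$. This at most doubles the distances estimated there, and so gives an additive rule that learns and merges surely. Such an agent fills the gap in her knowledge with odds that none of her theories need support.

## 5 When Must Disagreement Persist?

### 5.1 A Characterization

A world is *dominated* if there is a probability measure $\mu$ with $P\ll\mu$ for every $P\in\Theta$. This is the setting in which the Blackwell–Dubins theorem lets one prior learn every theory. A set is *analytic* if it is empty or a continuous image of a Polish space. Every Borel set of theories or of permutations is analytic.

**Proposition 4** *Let $\Theta$ and $G$ be analytic. The following are equivalent:*

*[4.1] Some rule on $\Theta^{\mathbb N}$ learns and merges surely for $G$.*

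*[4.2] Some rule on $\Theta^{\mathbb N}$ learns and satisfies $\|\Gamma(x,h_t)-\Gamma(xg,h_t)\|\to0$ $P$-almost surely, for all $x\in\Theta^{\mathbb N}$, $g\in G$ and $P\in\Theta$.*

*[4.3] $\Theta$ is dominated or $G$ is bounded.*

When [4.3] fails, disagreement therefore occurs with positive probability under a conceivable theory.

For families of beliefs $\nu=(\nu_h)_{h\in H}$ and $\nu'$, let

$$d^P_t(\nu,\nu')=\sum_{|h|=t}P(h)\sup_{A\in\mathcal A}|\nu_h(A)-\nu'_h(A)|.$$

We regard a theory, and also $\Gamma(x)=\Gamma(x,\cdot)$, as such a family. The function $d^P_t$ satisfies the triangle inequality. It is jointly lower semicontinuous in $P$ and in the values of the two families on $\mathcal A$. Appendix A.2 proves the next two lemmas, in which we use the same symbol for a point and its image.

**Lemma 2** *If $G$ is analytic and unbounded, there are a nonempty Polish space $K$ and a continuous map $K\to G$ with the following property. For each nonempty open $V\subseteq K$, there are infinitely many $n$ for which $g(n)$ or $g^{-1}(n)$ is unbounded over $g\in V$.*

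**Lemma 3** *If $\Theta$ is analytic and undominated, there are $\eta>0$, a nonempty Polish space $C$ and a continuous map $C\to\Theta$ with the following property. For each family $\nu$, the points $z\in C$ with $d^z_t(\nu,z)>2\eta$ for infinitely many $t$ are dense.*

**Proof of Proposition 4.** If $G$ is bounded, Proposition 1 gives [4.1]. If $\mu$ dominates $\Theta$, mix it with the uniform measure and let every agent update this prior. The agents always agree. They learn by the Blackwell–Dubins theorem, which states that $P\ll\mu$ implies $\|P(\cdot|h_t)-\mu(\cdot|h_t)\|\to0$ $P$-almost surely. Thus [4.3] implies [4.1], which implies [4.2].

Now suppose that [4.3] fails and that $\Gamma$ learns. Take $K$, $C$ and $\eta$ from the lemmas, and let $X=C^{\mathbb N}$. Let $E\subseteq X$ be a dense $G_\delta$ on which all the functions $x\mapsto\Gamma(x,h)(A)$, $A\in\mathcal A$, are continuous. By Lemma 3 and lower semicontinuity,

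$$R=\{(v,z)\in E\times C:d^z_t(\Gamma(v),z)>2\eta\text{ for infinitely many }t\}$$

is a dense $G_\delta$ in $X\times C$. The set $M=\{(x,g)\in X\times K:x\in E,\ xg\in E\}$ is also a dense $G_\delta$, since $x\mapsto xg$ is a homeomorphism for each $g$. Consider the relatively open sets

$$O_T=\{(x,g,z)\in M\times C:d^z_t(\Gamma(x),\Gamma(xg))>\eta\text{ for some }t\ge T\}.$$

It suffices to show that each is dense. A point in their intersection then violates [4.2], by dominated convergence.

Fix $T$ and a nonempty basic open set $B\times V\times U\subseteq X\times K\times C$. By Lemma 2, there are a rank $n$ not restricted by $B$ and points $g_i\in V$ such that $g_i^{-1}(n)\to\infty$ or $g_i(n)\to\infty$. Pass to a subsequence along which, for each $j$, either $g_i(j)\to\infty$ or $g_i(j)$ is eventually equal to some $\gamma(j)$. Let $J$ be the set of ranks of the second kind. The map $\gamma$ is injective on $J$.

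*Step 1: In the limit, one agent has lost a theory.* Let

$$Z=\{(x,x')\in X\times X:x'_j=x_{\gamma(j)}\text{ for all }j\in J\}.$$

This is a product of copies of $C$, whose free coordinates are the entries of $x$ and the entries $x'_j$ with $j\notin J$.

If $g_i^{-1}(n)\to\infty$, then $n\notin\gamma(J)$, and we set $z=x_n$ and $v=x'$. Otherwise $n\notin J$, and we set $z=x'_n$ and $v=x$. In either case, each of $x$, $x'$ and $(v,z)$ is a projection of $Z$ onto distinct free coordinates. Preimages of dense $G_\delta$ sets under such projections are dense $G_\delta$ sets. We can therefore choose a point of $Z$ with

$$x\in B\cap E,\qquad x'\in E,\qquad z\in U,\qquad(v,z)\in R.$$

The list other than $v$ contains $z$, so its $d^z_t$-distance from $z$ tends to zero by learning. Since $(v,z)\in R$, there is $t\ge T$ with

$$d^z_t(\Gamma(x),\Gamma(x'))>\eta.\tag{9}$$

*Step 2: Ranking that theory low enough has the same effect.* Keep $z$ and $t$ fixed. Inequality (9) holds throughout $(B'\cap E)\times(B''\cap E)$ for some neighborhoods $B'\subseteq B$ of $x$ and $B''$ of $x'$. We may assume that both restrict only the first $N$ ranks.

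Choose $i$ so large that each $j\le N$ either lies in $J$ and has $g_i(j)=\gamma(j)$, or has $g_i(j)>N$. For each $j\le N$, overwrite entry $g_i(j)$ of $x$ with $x'_j$. This leaves the first $N$ entries of $x$ unchanged. It follows that the open set $\{w\in B':wg_i\in B''\}$ is nonempty. It therefore contains a list $w$ with $w\in E$ and $wg_i\in E$. Then $(w,g_i,z)$ lies in $O_T\cap(B\times V\times U)$, as required. ■

**Remark 6 (Disagreeing about Tomorrow)** If $\Theta$ contains all deterministic theories, the disagreement can be made to concern the next output. Take $C=\{0,1\}^\infty$, and let $d^z_t$ be the absolute difference between the beliefs, after $z|t$, that the next output is $1$. The conclusion of Lemma 3 holds with $\eta=1/5$, since any string can be continued by always choosing the digit farther from the given belief. The rest of the proof is unchanged. ■

### 5.2 Equivalent Priors Are Not Enough

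Proposition 1 assumes that agents have their theories in common. One cannot replace this by the assumption that their priors on $\Omega$ are equivalent, even with a likelihood ratio close to one.

**Proposition 5** *Let $\Gamma$ be a rule on $\mathcal T^{\mathbb N}$ that learns, and let $\varepsilon>0$. There are theories with $P\le(1+\varepsilon)Q$ and $Q\le(1+\varepsilon)P$ as measures, and a state in which the agents with lists $(P,P,\ldots)$ and $(Q,Q,\ldots)$ fail to merge.*

The proof is in Appendix A.3.

## 6 Discussion

The limits on agreement differ from the limits on learning. Agents with common theories and comparable rankings can be sure to agree, however badly the world defeats those theories. They need a common way of expressing ignorance, and Proposition 2 shows that a choice of priors cannot in general supply it.

Proposition 4 also shows that a large world does not by itself make persistent disagreement unavoidable. The agents must be deeply uncertain about one another as well. Any probability distribution over re-rankings is concentrated on a bounded set: choose $b(k)$ so that it is exceeded at rank $k$ with probability at most $2^{-k}$, and apply the Borel–Cantelli lemma. Agents who share a distribution over how their rankings differ can therefore use a rule under which almost every re-ranking yields merging in every state.

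Our results are asymptotic, and they assume that all agents use the same rule. We have not determined the exact degree of heterogeneity that Bayesians can tolerate. In particular, we do not know whether Proposition 2 holds when ranks differ only by constant factors, although Proposition 3 settles this for grounded rules.

## A Appendices

### A.1 Proof of Lemma 1

Fix an enumeration of $\mathcal A$. For each $i\ge1$, let $\varepsilon=2^{-i}$ and open two accounts of initial value one, one against $P$ and one against $Q$.

Suppose that at history $h$ these accounts have no bet pending and $\|P(\cdot|h)-Q(\cdot|h)\|>2\varepsilon$. Take the first event in $\mathcal A$ on which the two measures differ by more than $2\varepsilon$. Let $A$ be this event or its complement, chosen so that $p=P(A|h)$ exceeds $q=Q(A|h)$. When $A$ is determined, multiply the accounts against $P$ and $Q$, respectively, by

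$$1+\varepsilon(p-\mathbf 1_A)\qquad\text{and}\qquad1+\varepsilon(\mathbf 1_A-q).$$

The procedure is Borel, and interchanging $P$ and $Q$ interchanges the accounts. Both factors are positive. Their product is at least $1+\varepsilon(p-q)-\varepsilon^2\ge1+\varepsilon^2$.

Let $W_t(P,Q)$ be the supremum over $i$ of $2^{-i}$ times the $i$th account against $P$ at date $t$. Define

$$e(P,Q,h_t)=\max_{1\le s\le t}\ \min\big\{s,\ s\Lambda_s(P,Q),\ \max\{W_s(P,Q),\Lambda_s(P,Q)\}\big\},$$

with value zero at $t=0$. This is Borel, nondecreasing and at most $t$, and it satisfies [1.3]. If $Q=P$ and $P(h_t)>0$, it is at most one.

**[1.1]** Under $P$, the first factor has conditional mean one when the bet is placed. So the values of each account against $P$ after successive bets form a positive martingale, which we hold constant if betting stops. By the maximal inequality, the $i$th account ever exceeds $2^ir$ with probability at most $2^{-i}/r$. Summing over $i$ gives $P\{\sup_tW_t>r\}\le1/r$. The same bound holds for the nonnegative $P$-supermartingale $\Lambda_t$. Adding the two bounds gives the claim.

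**[1.2]** Suppose both limits are at most $r$, where $r\ge1$, and let $s>r^2$. At least one of $\Lambda_s(P,Q)$ and $\Lambda_s(Q,P)$ is at least one; say the first. The definition of $e(P,Q,\cdot)$ then forces $W_s(P,Q)\le r$ and $\Lambda_s(P,Q)\le r$. Hence $s\Lambda_s(Q,P)\ge s/r>r$, which forces $W_s(Q,P)\le r$.

Every account is therefore bounded along the state. Each bet is settled in finite time and multiplies the product of its two accounts by at least $1+\varepsilon^2$. So for each $i$ there are only finitely many bets, and eventually $\|P(\cdot|h_t)-Q(\cdot|h_t)\|\le2^{1-i}$. ■

### A.2 Proofs of Lemmas 2 and 3

Both proofs use the following observation. Suppose a class of "small" sets is closed under subsets and countable unions. Let $f$ be a continuous map from a Polish space onto a set that is not small. Remove from the domain every open set whose image is small. By second countability, the removed set has small image. What remains is closed and nonempty, and none of its nonempty relatively open subsets has small image.

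**Lemma 2.** Apply the observation with the bounded societies as the small sets, obtaining $K$. If the conclusion failed for $V$, then $b(n)=\sup_{g\in V}\max\{g(n),g^{-1}(n)\}$ would be finite for all large $n$. The image of $V$ would then be bounded, a contradiction. ■

**Lemma 3.** Call a set of theories *$c$-dominated* if there is a probability $\mu$ such that $P(F)\le c$ for each theory $P$ in the set and each $\mu$-null event $F$. Mixing countably many measures shows that this class is closed under countable unions. It also shows that a set that is $c$-dominated for all $c>0$ is dominated. So $\Theta$ fails to be $4\eta$-dominated for some $\eta>0$. Apply the observation to the $4\eta$-dominated sets, obtaining $C$.

Fix a family $\nu$, and write $\|\cdot\|_{\mathcal A}$ for the supremum over $\mathcal A$. For each $h$ and $i$, choose a probability measure $\mu_{h,i}$ that minimizes $\|\nu_h-\mu_{h,i}\|_{\mathcal A}$ to within $1/i$. Let $\mu$ be a mixture of all these measures with positive weights. For any theory $P$ and any $\mu$-null event $F$,

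$$P(F|h)\le\|P(\cdot|h)-\mu_{h,i}\|\le2\|P(\cdot|h)-\nu_h\|_{\mathcal A}+1/i.$$

Let $i\to\infty$ and average over histories of length $t$. This gives $P(F)\le2d^P_t(\nu,P)$ for every $t$. Each nonempty open subset of $C$ contains a point $z$ with $z(F)>4\eta$ for some $\mu$-null $F$. For this point, $d^z_t(\nu,z)>2\eta$ for all $t$. ■

### A.3 Proof of Proposition 5

Choose positive numbers $p_1<p_2<p_3<p_4$ with sum one and $p_4\le(1+\varepsilon)p_1$. Independently at each binary history of even length, assign them in uniformly random order to the four binary continuations of length two. Fix the forecasts at nonbinary histories arbitrarily. This defines a random theory $P$. Draw $\omega$ from $P$.

Define $Q$ by altering $P$ at each even-length history along $\omega$: exchange the probabilities of the lexicographically first two continuations that $\omega$ does not take. The probability of any even-length history changes in at most one factor, the one at which it leaves $\omega$. Hence $P\le(1+\varepsilon)Q$ and $Q\le(1+\varepsilon)P$.

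Conditional on $\omega$, the assignments are independent across histories. At a history on $\omega$, the conditional probability of an assignment is proportional to the weight it gives the realized continuation. The exchange preserves this law, so $(Q,\omega)$ and $(P,\omega)$ have the same distribution.

Since $\Gamma$ is Borel and learns, almost surely the first agent's beliefs approach $P(\cdot|h_t)$ and the second's approach $Q(\cdot|h_t)$, uniformly on $\mathcal A$. At every even date these two measures differ by at least $\min_{i\ne j}|p_i-p_j|$. Almost every realization therefore has the required properties. ■
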